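\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Constrained Deflation for\\
Symmetric Orthogonal Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu, Hsu and Goldfarb proved that successive rank-one approximation with constrained deflation recovers the components of a perturbed orthogonally decomposable tensor, at a noise level that does not depend on the dimension. We give a one-page, self-contained proof of their theorem. It compares two values of the objective and uses no optimality conditions. The same proof tolerates more noise and removes the spectral ratio from the eigenvector bound.
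\end{abstract}

\noindent\textbf{Key words.} orthogonally decomposable tensor, constrained deflation, rank-one approximation, perturbation bound

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 90C31

\section{Introduction}

Let $p\ge 3$. A tensor $\T\in\bigotimes^p\R^n$ is \emph{symmetrically orthogonally decomposable (SOD)} when
\begin{equation}\label{eq:sod}
\T=\lambda_1v_1^{\otimes p}+\lambda_2v_2^{\otimes p}+\cdots+\lambda_nv_n^{\otimes p}
\end{equation}
for real numbers $\lambda_i$, its \emph{eigenvalues}, and orthonormal vectors $v_i\in\R^n$, its \emph{eigenvectors}. In independent component analysis \cite{Comon} and in moment methods for latent variable models \cite{AGHKT}, the pairs $(\lambda_i,v_i)$ encode the unknown parameters, and they have to be estimated from a noisy copy $\hT$ of $\T$.

A greedy method extracts one pair at a time by solving a best rank-one approximation problem. It needs a deflation rule to keep it from finding the same pair twice.

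\paragraph{Constrained deflation}
One rule is to subtract each rank-one term once it has been found \cite{ZG,MHG15}. The rule studied here leaves the tensor alone and requires each new vector to be almost orthogonal to its predecessors \cite{Kolda,MHG17}. The resulting method, \emph{Successive Rank-One Approximation with Constrained Deflation (SROAwCD)}, is Algorithm~\ref{alg:cd}.

\begin{algorithm}[ht]
\caption{SROAwCD \cite{MHG17}}\label{alg:cd}
\begin{algorithmic}[1]
\REQUIRE a symmetric tensor $\hT\in\bigotimes^p\R^n$ and a tolerance $\theta>0$.
\FOR{$k=1$ to $n$}
\STATE Call $v$ \emph{feasible} if $\|v\|=1$ and $|\ip{v}{\hat v_j}|\le\theta$ for all $j<k$.
\STATE Let $(\hat\lambda_k,\hat v_k)$ be any minimizer of $\|\hT-\lambda v^{\otimes p}\|_F$ over $\lambda\in\R$ and feasible $v$.
\ENDFOR
\RETURN $\{(\hat\lambda_k,\hat v_k)\}_{k=1}^n$.
\end{algorithmic}
\end{algorithm}

The main theorem of Mu, Hsu and Goldfarb \cite{MHG17} says that the errors of this method are linear in the size of the noise. Their proof first obtains a square-root bound for the eigenvectors and then improves it through the optimality conditions of the constrained problem. This leads to the following problem.

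\begin{problem}\label{prob}
Prove the perturbation bounds for SROAwCD using only the fact that $\hat v_k$ is at least as good a candidate as any feasible eigenvector of $\T$.
\end{problem}

We solve Problem~\ref{prob}. The proof retains the inductive scheme of \cite{MHG17} and an averaging inequality from \cite{MHG15}. The rest is replaced by one observation: at a small distance $\delta$ from $v_l$, the signal has lost an amount of order $p|\lambda_l|\delta^2$, while noise of norm $\eps$ has gained at most $p\eps\delta$. Playing quadratic growth against a Lipschitz perturbation is a standard device in the stability theory of optimization; see Bonnans and Shapiro \cite[Proposition~4.32]{BS}. Our contribution is to show that it does all the remaining work here, uniformly in $p$. No result from these sources is assumed.

\paragraph{Organization}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:review} recalls the theorem of \cite{MHG17} and the structure of its proof. Section~\ref{sec:main} contains the new proof, and the appendix applies it to the adaptive variant of the method.

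\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm for vectors.

\paragraph{Multilinear map}
A tensor $\A\in\bigotimes^p\R^n$ acts on $p$ vectors by
\[
\A(y^1,\dots,y^p)=\sum_{i_1,\dots,i_p}\A_{i_1\cdots i_p}\,y^1_{i_1}\cdots y^p_{i_p},
\]
and $\A x^{\otimes p}$ stands for $\A(x,\dots,x)$. The tensor is \emph{symmetric} if the order of the arguments is irrelevant.

\paragraph{Tensor norms}
The Frobenius norm $\|\A\|_F$ is the Euclidean norm of the array of entries. The operator norm $\|\A\|$ is the maximum of $|\A(y^1,\dots,y^p)|$ over unit vectors $y^1,\dots,y^p$. For unit vectors $x$ and $y$, changing the $p$ arguments from $x$ to $y$ one at a time gives
\begin{equation}\label{eq:lip}
|\A x^{\otimes p}-\A y^{\otimes p}|\le p\,\|\A\|\,\|x-y\|.
\end{equation}

\paragraph{Distance up to sign}
Put $d(x,y)=\min\{\|x-y\|,\|x+y\|\}$. For real numbers this is $d(a,b)=\bigl||a|-|b|\bigr|$. If $z$ is a unit vector, the Cauchy--Schwarz inequality gives
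\begin{equation}\label{eq:tri}
|\ip{z}{x}|\le|\ip{z}{y}|+d(x,y).
\end{equation}

\paragraph{Perturbation model}
Throughout, $\hT=\T+\E$, where $\T$ is as in \eqref{eq:sod} with every $\lambda_i\ne0$, and $\E$ is symmetric. We set
\[
\eps=\|\E\|,\qquad \lmin=\min_i|\lambda_i|,\qquad \lmax=\max_i|\lambda_i|,\qquad \kappa=\lmax/\lmin,
\]
and $f(x)=\hT x^{\otimes p}$.

\section{Review on SROAwCD}\label{sec:review}

The result to be reproved is the following.\footnote{The restriction $p\ge3$ is made in the proof in \cite{MHG17} and cannot be dropped. For the $2\times2$ identity matrix, an arbitrarily small off-diagonal perturbation puts $\hat v_1$ at $45^\circ$ from both coordinate axes.}

\begin{theorem}[{\cite[Theorem~4.1]{MHG17}}]\label{thm:old}
If $0<\theta\le1/(2\kappa)$ and $\eps\le\theta^2\lmin/12.5$, then for some permutation $\pi$ of $[n]$ the output of Algorithm~\ref{alg:cd} satisfies
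\[
d(\hat\lambda_j,\lambda_{\pi(j)})\le\eps,\qquad
d(\hat v_j,v_{\pi(j)})\le\frac{(6.2+4\kappa)\,\eps}{|\lambda_{\pi(j)}|}
\qquad(j\in[n]).
\]
\end{theorem}

The original proof, the only one we know of, is an induction with five parts.
\begin{enumerate}
\item[(i)] The first iteration is covered by a separate perturbation theorem for the best rank-one approximation \cite[Theorem~2.2]{MHG15}.
\item[(ii)] At a later iteration, the eigenvectors not yet recovered are shown to be feasible. Bounds on the optimal value from both sides then give the eigenvalue estimate and place $\hat v_k$ within $O(\sqrt{\eps/|\lambda_l|})$ of a new eigenvector $v_l$.
\item[(iii)] This rough estimate is used to check that no inequality constraint is active at $\hat v_k$.
\item[(iv)] The Karush--Kuhn--Tucker conditions then yield an eigenvector equation for $\hT$.
\item[(v)] That equation splits $\lambda_l(\hat v_k-v_l)$ into four terms, which are estimated separately.
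\end{enumerate}
Part (iii) needs $\sqrt{\eps/\lmin}$ to be small compared with $\theta$, which explains the $\theta^2$ in the hypothesis. Part (v) produces the term $4\kappa$.

Eigenvector bounds of the form $C\eps/|\lambda_l|$ with an absolute constant $C$ are known in neighboring settings. For deflation by subtraction they are proved in \cite{MHG15}, under a noise condition that depends on $n$. Auddy and Yuan prove them for a pair of orthogonally decomposable tensors \cite{AY20}, and for power iteration with deflation by subtraction under further assumptions \cite{AY25}. These results do not apply directly to Algorithm~\ref{alg:cd}, which subtracts nothing and whose output need not be orthogonal.

In the next section we show that the inequalities behind part (ii) already contain a linear bound. Parts (i), (iii), (iv) and (v) can all be omitted.

\section{SROAwCD without optimality conditions}\label{sec:main}

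We prove Theorem~\ref{thm:old} in the following form.

\begin{theorem}\label{thm:main}
Let $p\ge3$ and $\hT=\sum_{i=1}^n\lambda_iv_i^{\otimes p}+\E$, where $v_1,\dots,v_n\in\R^n$ are orthonormal, every $\lambda_i\ne0$, and $\E$ is symmetric with operator norm $\eps$. Assume $0<\theta\le1/(2\kappa)$ and $\eps<\theta\lmin/8$. Then every subproblem of Algorithm~\ref{alg:cd} has a solution, and for any choice of solutions there is a permutation $\pi$ of $[n]$ such that, for all $j\in[n]$,
\begin{equation}\label{eq:main}
d(\hat\lambda_j,\lambda_{\pi(j)})\le\eps,\qquad
d(\hat v_j,v_{\pi(j)})\le\frac{6\,\eps}{|\lambda_{\pi(j)}|}.
\end{equation}
\end{theorem}

Two remarks are in order. First, Theorem~\ref{thm:main} contains Theorem~\ref{thm:old}, because $\theta^2/12.5<\theta/8$ for $0<\theta\le1/2$, and $6<6.2+4\kappa$. With $\theta=1/(2\kappa)$, the noise threshold rises from $\lmin/(50\kappa^2)$ to $\lmin/(16\kappa)$. Second, the proof treats odd and even $p$, and eigenvalues of either sign, at the same time.

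The whole proof is in subsection~\ref{sub:proof}. Subsection~\ref{sub:example} examines the sharpness of the result, and subsection~\ref{sub:theta} discusses the choice of $\theta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

We start with a lemma about a single unit vector. It involves neither the algorithm nor its constraints.

\begin{lemma}\label{lem}
Assume $\eps\le\lmin/3$, and let $x$ be a unit vector with $|f(x)|>\eps$. Then some index $l\in[n]$ has both of the following properties:
\begin{enumerate}
\item[\rm(a)] $|f(x)|\le|\lambda_l|\,|\ip{x}{v_l}|+\eps$;
\item[\rm(b)] if $|f(x)|\ge|f(v_l)|$, then $d(f(x),\lambda_l)\le\eps$ and $d(x,v_l)\le6\eps/|\lambda_l|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statement is unchanged if we negate both $\T$ and $\E$, or replace a pair $(\lambda_i,v_i)$ by $((-1)^p\lambda_i,-v_i)$. So we may assume that $f(x)>\eps$ and that $x_i:=\ip{x}{v_i}\ge0$ for all $i$. Choose $l$ to maximize $\lambda_lx_l^{p-2}$, and put $c=x_l\in[0,1]$. Since $\sum_ix_i^2=1$,
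\begin{equation}\label{eq:avg}
f(x)=\sum_i(\lambda_ix_i^{p-2})\,x_i^2+\E x^{\otimes p}\le\lambda_lc^{p-2}+\E x^{\otimes p}.
\end{equation}
As $f(x)>\eps$, this forces $\lambda_l>0$, and (a) follows from $c^{p-2}\le c$.

Under the hypothesis of (b), inequality \eqref{eq:avg} extends to
\begin{equation}\label{eq:key}
\lambda_l+\E v_l^{\otimes p}=f(v_l)\le f(x)\le\lambda_lc^{p-2}+\E x^{\otimes p}.
\end{equation}
Each noise term is at most $\eps$ in absolute value, so $|f(x)-\lambda_l|\le\eps$ and $c^{p-2}\ge1-2\eps/\lambda_l\ge1/3$. Let $\delta=\|x-v_l\|$, so that $1-c=\delta^2/2$. Then
\[
1-c^{p-2}=(1-c)\sum_{m=0}^{p-3}c^m\ge\frac{\delta^2}{2}\Bigl(1+\frac{p-3}{3}\Bigr)=\frac{p\,\delta^2}{6}.
\]
Now use \eqref{eq:key} again, this time bounding the \emph{difference} of the noise terms by \eqref{eq:lip}:
\begin{equation}\label{eq:punch}
\frac{p\,\lambda_l\delta^2}{6}\le\lambda_l(1-c^{p-2})\le\E x^{\otimes p}-\E v_l^{\otimes p}\le p\,\eps\delta.
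\end{equation}
Hence $\delta\le6\eps/\lambda_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a unit vector $v$,
\[
\|\hT-\lambda v^{\otimes p}\|_F^2=\|\hT\|_F^2-f(v)^2+(\lambda-f(v))^2.
\]
So iteration $k$ picks a feasible $\hat v_k$ that maximizes $|f|$, and sets $\hat\lambda_k=f(\hat v_k)$. Note also that $\eps<\lmin/16$, because $\theta\le1/2$.

Let $k\in[n]$, and suppose that \eqref{eq:main} holds for all $j<k$ with distinct indices $\pi(j)$. For $k=1$ this assumes nothing. Call the other indices \emph{unused}. If $i$ is unused and $j<k$, then $v_i\perp v_{\pi(j)}$, so \eqref{eq:tri} gives $|\ip{v_i}{\hat v_j}|\le6\eps/\lmin\le\theta$. Thus $v_i$ is feasible. The feasible set is therefore nonempty and compact, and any maximizer $x=\hat v_k$ satisfies
\begin{equation}\label{eq:lower}
|f(x)|\ge|f(v_i)|\ge\lmin-\eps>\eps\qquad\text{for every unused }i.
\end{equation}

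Let $l$ be the index that Lemma~\ref{lem} assigns to $x$. If $l=\pi(j)$ for some $j<k$, then (a), \eqref{eq:tri} and the feasibility of $x$ give
\begin{equation}\label{eq:used}
|f(x)|\le|\lambda_l|\,|\ip{x}{\hat v_j}|+|\lambda_l|\,d(\hat v_j,v_l)+\eps\le\theta\lmax+7\eps.
\end{equation}
The right side is at most $\lmin/2+7\eps<\lmin-\eps$, contradicting \eqref{eq:lower}. So $l$ is unused. By \eqref{eq:lower}, part (b) of the lemma applies, and it gives \eqref{eq:main} for $j=k$ with $\pi(k)=l$. This completes the induction.
\end{proof}

\subsection{An example}\label{sub:example}

We show that the noise condition and the eigenvector bound in Theorem~\ref{thm:main} have the right order. Take $n=2$, $p=3$ and $0<\eps\le1/20$. Identify $\R^2$ with $\mathbb C$, and let
\[
\T=e_1^{\otimes3}+e_2^{\otimes3},\qquad \E(x,y,z)=\eps\operatorname{Im}(xyz).
\]
Then $\lmin=\kappa=1$ and $\|\E\|=\eps$. On the unit circle,
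\[
f(x)=x_1^3+3\eps x_1^2x_2+(1-\eps)x_2^3=x_1^3+x_2\bigl[1-\eps-(1-4\eps)x_1^2\bigr].
\]
The bracket is positive, so $|f(x)|\le1-\eps-x_1^2(1-4\eps-|x_1|)$. Consequently
\begin{equation}\label{eq:ex}
|f(x)|\ge1-\eps\quad\Longrightarrow\quad x=\pm e_2\ \text{ or }\ |x_1|\ge1-4\eps\ge4/5.
\end{equation}
Write $\hat v_1=(a,b)$. Since $f(e_1)=1>|f(e_2)|$, we have $|a|\ge1-4\eps$. The gradient of $f$ at $\hat v_1$ is parallel to $\hat v_1$, which for $t=b/a$ reads $t=\eps+(1-3\eps)t^2$. Hence $t\ge\eps$ and $|b|\ge(1-4\eps)\eps$.

\paragraph{The eigenvector bound}
Both $d(\hat v_1,e_1)\ge|b|$ and $d(\hat v_1,e_2)\ge|a|$ are at least $(1-4\eps)\eps$. Taking $\theta=1/2$ and letting $\eps\to0$, we see that the constant $6$ cannot be replaced by one smaller than $1$.

\paragraph{The noise condition}
Now take $\theta=\eps/2$. At the second iteration $\pm e_2$ are infeasible, since $|b|>\theta$. So is every unit vector $x$ with $|x_1|\ge4/5$, since $|\ip{x}{\hat v_1}|\ge16/25-9/25>\theta$. By \eqref{eq:ex}, $|\hat\lambda_2|<1-\eps$, and the eigenvalue bound in \eqref{eq:main} fails. Thus for every $0<\theta\le1/40$ the conclusion can fail at $\eps=2\theta\lmin$.

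\subsection{Choice of the parameter $\theta$}\label{sub:theta}

The proof of Theorem~\ref{thm:main} needs only the two inequalities
\[
\frac{6\eps}{\lmin}\le\theta<\frac{\lmin-8\eps}{\lmax}.
\]
The first keeps the unused eigenvectors feasible. The second makes \eqref{eq:used} contradict \eqref{eq:lower}; it also implies $\eps<\lmin/8$, which suffices for Lemma~\ref{lem} and \eqref{eq:lower}. Any positive $\theta$ in this range therefore gives \eqref{eq:main}. For the case where $\kappa$ is unknown, \cite{MHG17} proposes a rule that adjusts $\theta$ during the run, and we treat it in the appendix.

\section{Conclusion}

Both perturbation bounds for SROAwCD come from the single comparison \eqref{eq:key}. Estimating its two noise terms separately controls the eigenvalue, and estimating their difference, as in \eqref{eq:punch}, controls the eigenvector. It does not matter whether any constraint is active, and the first iteration needs no special treatment. The argument relies on the objective being the same at every iteration, so it does not address the question raised in \cite{MHG17} of whether deflation by subtraction also tolerates a dimension-free noise level.

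\appendix
\section{Adaptive SROAwCD}

The adaptive method \cite[Algorithm~3]{MHG17} starts with $\theta=1/2$. At iteration $k$ it solves the subproblem of Algorithm~\ref{alg:cd} with the current $\theta$, obtaining a candidate $(f(x),x)$. The candidate is accepted as $(\hat\lambda_k,\hat v_k)$ if
\begin{equation}\label{eq:test}
|\ip{x}{\hat v_j}|<\min\Bigl\{\theta,\ \frac{|f(x)|}{1.35\,|\hat\lambda_j|}\Bigr\}\qquad\text{for all }j<k.
\end{equation}
Otherwise $\theta$ is multiplied by $0.96$ and the subproblem is solved again. (We write the ratio with absolute values to allow eigenvalues of either sign.) In \cite[Theorem~A.1]{MHG17} this method is shown to achieve the bounds of Theorem~\ref{thm:old} when $\eps\le\lmin/(70\kappa^2)$. Lemma~\ref{lem} gives the following stronger statement.

\begin{theorem}
If $\eps\le\lmin/(70\kappa)$, then the adaptive method terminates, $\theta$ always exceeds $0.48/\kappa$, and the output satisfies \eqref{eq:main} for some permutation $\pi$.
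\end{theorem}

\begin{proof}
Suppose that $\theta>0.48/\kappa$ and that the pairs accepted so far satisfy \eqref{eq:main} with distinct indices. Both statements hold at the start. Since $6\eps/\lmin\le\theta$, the next candidate $x$ exists and satisfies \eqref{eq:lower}; in particular $|f(x)|\ge69\eps$. Let $l$ be its index from Lemma~\ref{lem}.

Suppose first that $x$ is accepted. If $l=\pi(j)$ with $j<k$, then $|\hat\lambda_j|\ge\frac{69}{70}|\lambda_l|$, and \eqref{eq:test} together with the first inequality in \eqref{eq:used} gives
\[
|f(x)|\le\Bigl(\frac{70}{1.35\cdot69}+\frac{7}{69}\Bigr)|f(x)|<|f(x)|,
\]
which is impossible. So $l$ is unused, and Lemma~\ref{lem}(b) gives \eqref{eq:main} for the new pair.

It remains to show that $x$ is accepted whenever $\theta\le1/(2\kappa)$. We have $\eps<\theta\lmin/8$, so in this case the inductive step of Theorem~\ref{thm:main} applies: $l$ is unused and $d(x,v_l)\le6\eps/\lmin$. Two applications of \eqref{eq:tri} then give, for all $j<k$,
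\[
|\ip{x}{\hat v_j}|\le\frac{12\eps}{\lmin}<\theta<\frac{69}{1.35\cdot71\,\kappa}\le\frac{|f(x)|}{1.35\,|\hat\lambda_j|},
\]
where the last step uses $|f(x)|\ge\frac{69}{70}\lmin$ and $|\hat\lambda_j|\le\frac{71}{70}\lmax$. This is \eqref{eq:test}. Thus $\theta$ is reduced only when it exceeds $1/(2\kappa)$. It therefore stays above $0.48/\kappa$ and is reduced only finitely many times.
\end{proof}

\end{document}
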